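# Learning Smooth Generators in Wasserstein Distance: Minimax Rates and a Threshold at the Sobolev Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model produces data by applying a map $G$ to $d$-dimensional noise. When $G$ is $\beta$-Hölder, the minimax rate for learning the resulting distribution is known in the Wasserstein distance $W_1$. In $W_2$, and in $W_p$ for any $p>1$, sharp rates have required the distribution to have a smooth density bounded away from zero, which a smooth generator does not guarantee. We remove this requirement. For $d\ge3$, $\beta\ge1$ and every $p<2d/(d-2)$, a range that always includes $p=2$, we prove that the minimax rate is $n^{-\beta/(2\beta+d-2)}$, with no logarithmic factor. The generator may fold, self-intersect or lose rank. The threshold $2d/(d-2)$ cannot be raised independently of $\beta$, since even polynomial generators force an error of order $n^{-1/d-1/p}$. Our upper bounds follow from an oracle inequality in $W_p$ for an adversarial estimator, which makes no assumption on the data distribution and has a sharp remainder.

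## 1 Introduction

An implicit generative model describes a distribution as $G\#U$, the law of $G(Z)$ when the latent variable $Z$ has the uniform distribution $U$ on $[0,1]^d$. Given $n$ samples from such a distribution, a learner seeks an estimate $\hat P$ with small risk
$$\mathbb E\,W_p(\hat P,G\#U).$$
For Lipschitz $G$ and $d\geq 3$, the empirical measure has risk $O(n^{-1/d})$. The statistical reason to fit a generator is that a smooth $G$ should allow a faster rate.

This is understood for $p=1$, where the rate for $\beta$-Hölder generators is $n^{-\beta/(2\beta+d-2)}$ up to logarithms (Lee et al., 2022; Stéphanovitch et al., 2024). The analysis relies on $W_1$ being an integral probability metric, which $W_p$ is not for $p>1$.

The difference affects the rates themselves. For smooth densities that are allowed to vanish, no estimator beats $n^{-1/(2p)}$ in $W_p$ (Niles-Weed and Berthet, 2022). A generated distribution can look worse still: it may have no density, and its support need not be a manifold. For this model, the only $W_2$ bounds we know of are $n^{-1/d}$ and the square root of the $W_1$ rate. When $d\ge4$, neither is better than $n^{-1/4}$, however smooth $G$ is.

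We show that $W_2$ has exactly the same rate as $W_1$, and that this persists up to the Sobolev exponent
$$p_*=\frac{2d}{d-2}.$$
Our contributions are as follows.

▷ (Theorems 1, 2 and 3) An estimator that selects among finitely many Lipschitz generators, with $W_p$ error at most three times the best available plus a remainder. The remainder does not depend on the ambient dimension and is optimal up to constants for $p\ne p_*$.

▷ (Theorems 4 and 6) The minimax rate for Hölder generators for all $p<p_*$. For $p=2$ it also holds with Gaussian latent noise, up to logarithms.

▷ (Theorem 5) Slower rates above $p_*$. Up to logarithms, we determine the rate for polynomial generators for every $p$, and the rate in $W_\infty$ for every $\beta$. For Hölder generators and $p_*<p<\infty$, our bounds leave a gap.

## 2 Preliminaries

### 2.1 Notation

The data space $(\mathcal X,\rho)$ is a compact metric space, and subsets of $\mathbb R^D$ carry the Euclidean metric. Throughout, $d\ge3$ and $n\ge2$. We write $Pf=\int f\,dP$, and $P_n$ for the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $P$. The standard Gaussian law on $\mathbb R^d$ is $\gamma$, and $\lambda_Q$ is the law $\lambda$ conditioned on a set $Q$.

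For a random variable $Y$, let $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Relative entropy is $\mathrm{KL}$ and mutual information is $I$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ and $p$. In Section 5 and its proofs they may also depend on $D$ and on the smoothness or degree of the generators.

### 2.2 Background

For $1\le p\le\infty$, the distance $W_p(P,P')$ is the infimum of $\|\rho(X,Y)\|_p$ over couplings of $X\sim P$ and $Y\sim P'$. For finite $p$, call a pair of continuous functions $(f,g)$ *admissible* if $f(x)+g(y)\le\rho(x,y)^p$ for all $x,y$. We use four known facts.

**Fact 1** (Kantorovich duality; Villani, 2009, Theorem 5.10). $W_p^p(P,P')$ is the maximum of $Pf+P'g$ over admissible pairs.

**Fact 2** (Talagrand, 1996). Every probability measure $R$ on $\mathbb R^d$ satisfies $W_2^2(R,\gamma)\le2\,\mathrm{KL}(R\|\gamma)$.

**Fact 3** (Ambrosio et al., 2008, Theorem 8.3.1). Let $1<p<\infty$. If a weakly continuous curve of probability measures on $[0,1]^d$ solves $\partial_t\mu_t+\operatorname{div}(w_t\mu_t)=0$ in the sense of distributions on $\mathbb R^d$, then $W_p(\mu_0,\mu_1)\le\int_0^1\|w_t\|_{L^p(\mu_t)}\,dt$.

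**Fact 4** (Shor and Yukich, 1991; García Trillos and Slepčev, 2015). The empirical measure $U_n$ of $n$ uniform points satisfies $\mathbb E\,W_\infty(U_n,U)\lesssim(\log n/n)^{1/d}$.

### 2.3 Generative Models

For $\beta\ge1$, let $k=\lceil\beta\rceil-1$. The Hölder class $\mathcal G_\beta$ consists of the maps $[0,1]^d\to\mathbb R^D$ whose coordinates have partial derivatives of orders $0,\dots,k$ bounded by $1$, with those of order $k$ being $(\beta-k)$-Hölder with constant $1$. No injectivity or rank condition is imposed. For every $H\ge1$, this class contains a $CH^{-\beta/d}$-net in the supremum norm with at most $e^H$ elements (Kolmogorov and Tikhomirov, 1959).

The minimax risk of a class $\mathcal G$ is
$$\mathcal R_{n,p}(\mathcal G)=\inf_{\hat P}\sup_{G\in\mathcal G}\mathbb E\,W_p(\hat P,G\#U),$$
where $\hat P$ ranges over all estimators based on $n$ samples from $G\#U$. The latent variables are not observed.

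## 3 Related Work

Work on generators without invertibility has concentrated on integral probability metrics. Schreuder et al. (2021) obtain rates governed by the latent dimension. Lee et al. (2022) prove the $W_1$ upper bound $n^{-\beta/(2\beta+d)}$, up to logarithms, and the lower bound $n^{-\beta/(2\beta+d-2)}$. Stéphanovitch et al. (2024), the closest work to ours, attain the latter rate up to logarithms for generators on the torus. Tang and Yang (2023) treat adversarial losses on unknown manifolds.

For $p>1$, sharp rates are known for smooth densities bounded below on a cube (Niles-Weed and Berthet, 2022) or on a regular manifold (Divol, 2022). For $p=2$ they are also known for gradients of smooth, strongly convex potentials (Hütter and Rigollet, 2021). These settings exclude folds and self-intersections.

Our proofs draw on several existing ideas. Using one discriminator for each pair of candidates goes back to Yatracos (1985), and Stéphanovitch et al. (2024) use it with optimal potentials. Husain et al. (2019) split an adversarial objective into a transport cost in data space and a divergence in latent space through an intermediate law $G\#R$; see also Liu and Chaudhuri (2018). We make a split of this kind in (3).

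Bounding the entropy of a conditioned sample is due to Csiszár (1984) and Marton (1986). It underlies information-theoretic generalization bounds (Russo and Zou, 2016; Xu and Raginsky, 2017) and their multiscale form (Asadi et al., 2018). Lemma 8 is a dyadic version of the negative Sobolev bounds of Peyre (2018), Ledoux (2017) and Niles-Weed and Berthet (2022). The main new ingredients are Theorem 2 and the polynomial construction in Theorem 5.

## 4 Selecting a Generator in $W_p$

Fix $1\le p<\infty$ and generators $G_1,\dots,G_N:[0,1]^d\to\mathcal X$, and let $P_i=G_i\#U$. A dual solution for $W_p$ consists of two functions. We replace them by one discriminator lying midway between them.

**Definition (Midpoint estimator).** For each $i<j$, choose an admissible pair $(a,b)$ with $P_ia+P_jb=W_p^p(P_i,P_j)$. Set
$$f_{ij}(x)=\min_y\{\rho(x,y)^p-2^{1-p}a(y)\},\qquad f_{ji}=-f_{ij},\qquad g_{ij}=2^{1-p}a,\qquad g_{ji}=2^{1-p}b,$$
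and let $f_{ii}=g_{ii}=0$. The estimator is $\hat P=P_{\hat\imath}$, where $\hat\imath$ minimizes the score
$$S_i=\max_j\{P_nf_{ij}+P_ig_{ij}\}.$$

For $1\le H\le n$, put $\ell=\log(en/H)$ and
$$\varepsilon_p(H,n)=\begin{cases}H^{1/2-1/d}\,n^{-1/2},&p<p_*,\\ \ell\,(\ell/n)^{1/d}(H/n)^{1/p},&p=p_*,\\ (\ell/n)^{1/d}(H/n)^{1/p},&p>p_*.\end{cases}$$

**Theorem 1 (Oracle inequality).** *Suppose the $G_i$ are $L$-Lipschitz and $N\le e^H$, with $1\le H\le n$. For every distribution $P$ on $\mathcal X$,*
$$\|W_p(\hat P,P)\|_p\le3\min_iW_p(P,P_i)+CL\,\varepsilon_p(H,n).$$

The proof reduces to a statement about the latent sample alone. Its empirical measure is at distance of order $n^{-1/d}$ from $U$, but a short description of the sample retains little of this discrepancy.

**Theorem 2 (Conditional empirical measures).** *Let $U_n$ be the empirical measure of i.i.d. points $Z_1,\dots,Z_n\sim U$. Let $J$ be any random variable on the same probability space taking at most $e^H$ values, with $1\le H\le n$. Then $R_J=\mathbb E[U_n\mid J]$ satisfies*
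$$\|W_p(R_J,U)\|_p\le C\,\varepsilon_p(H,n).$$

(Proof in Appendix A.1.)

**Proof of Theorem 1.** Every pair $(f_{ij},g_{ij})$ is admissible. For $i\le j$ this is immediate. For the reversed pair,
$$f_{ji}(x)+g_{ji}(y')=\max_y\{2^{1-p}(a(y)+b(y'))-\rho(x,y)^p\}\le\rho(x,y')^p,$$
because $\rho(y,y')^p\le2^{p-1}(\rho(x,y)^p+\rho(x,y')^p)$. Since $f_{ij}+f_{ji}=0$, we have $S_i+S_j\ge2^{1-p}W_p^p(P_i,P_j)$. Hence, for every $i$,
$$W_p(\hat P,P_i)\le2S_i^{1/p}.\tag{1}$$

Fix $i$. By the gluing lemma, we can realize the sample through i.i.d. pairs $(X_k,Z_k)$ with $X_k\sim P$, $Z_k\sim U$ and $\|\rho(X_k,G_i(Z_k))\|_p=W_p(P,P_i)$. Let $J$ be the first index attaining the maximum in $S_i$, and let $M_J=\mathbb E[P_n\mid J]$. Conditioning on $J$ and using admissibility gives
$$\mathbb E\,S_i=\mathbb E[M_Jf_{iJ}+P_ig_{iJ}]\le\mathbb E\,W_p^p(M_J,P_i).\tag{2}$$

Average the conditional laws of $(X_k,G_i(Z_k))$ given $J$ over $k$. The result couples $M_J$ with $G_i\#R_J$, and its expected cost is $W_p^p(P,P_i)$. Therefore
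$$\begin{aligned}\|W_p(M_J,P_i)\|_p&\le\|W_p(M_J,G_i\#R_J)\|_p+\|W_p(G_i\#R_J,G_i\#U)\|_p\\&\le W_p(P,P_i)+L\|W_p(R_J,U)\|_p.\end{aligned}\tag{3}$$
Combining (1)–(3) with the triangle inequality yields
$$\|W_p(\hat P,P)\|_p\le3W_p(P,P_i)+2L\|W_p(R_J,U)\|_p.\tag{4}$$
Theorem 2 completes the proof. ∎

The argument uses no geometric property of the generated distributions, and (4) holds for any latent law. Both regimes of the remainder are necessary.

**Theorem 3.** *Let $\max\{1,\log n\}\le H\le n/256$. There is a class $\mathcal G$ of at most $e^H$ maps $[0,1]^d\to[0,1]^d$, each $2$-Lipschitz, such that $\mathcal R_{n,p}(\mathcal G)\gtrsim\varepsilon_p(H,n)$ if $p\ne p_*$, and $\mathcal R_{n,p}(\mathcal G)\gtrsim\varepsilon_p(H,n)/\ell$ if $p=p_*$.*

(Proof in Appendix A.2.) Below $p_*$, the hard alternatives change the density slightly on a constant fraction of the cube. Above $p_*$, they change it by a constant factor on a small set.

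## 5 Minimax Rates

In this section $D\ge d$. Applying Theorem 1 to a net of $\mathcal G_\beta$ gives our main result.

**Theorem 4 (Hölder generators).** *For $\beta\ge1$ and $1\le p<p_*$,*
$$\mathcal R_{n,p}(\mathcal G_\beta)\asymp n^{-\beta/(2\beta+d-2)}.$$
*For $p=p_*$ the same holds up to a factor $(\log n)^{1+1/d}$.*

(Proof in Appendix A.3.) This is also the rate for $(\beta-1)$-smooth densities bounded below on the cube. Degeneracy of the generator thus costs at most a constant below $p_*$. For larger $p$ it can cost a power of $n$.

**Theorem 5 (Beyond the threshold).**

*(i) For $\beta\geq1$ and $p_*<p<\infty$,*
$$n^{-\frac{\beta}{2\beta+d-2}}+n^{-\frac1d-\frac1p}\lesssim\mathcal R_{n,p}(\mathcal G_\beta)\lesssim(\log n)^{1/d}\,n^{-\frac{\beta(p+d)}{d(\beta p+d)}}.$$

*(ii) For every $\beta\geq1$, we have $n^{-1/d}\lesssim\mathcal R_{n,\infty}(\mathcal G_\beta)\lesssim(\log n/n)^{1/d}$.*

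*(iii) Fix $k\ge d-1$. For maps whose coordinates are polynomials of degree at most $k$ with coefficients in $[-1,1]$, the minimax risk is $n^{-\min\{1/2,\,1/d+1/p\}}$ up to logarithmic factors, for every $1\le p\le\infty$.*

(Proof in Appendix A.4.) For $\beta>1$, part (i) shows that the rate of Theorem 4 fails whenever $p>p_*\big(1+\frac d{2\beta-2}\big)$. Hence $p_*$ is the largest threshold valid for all $\beta$. In part (iii), the transition occurs exactly at $p_*$.

Finally, let $\mathcal R^\gamma_{n,2}$ be the minimax risk in $W_2$ when the latent law is $\gamma$ and the Hölder conditions are imposed on all of $\mathbb R^d$.

**Theorem 6 (Gaussian noise).** *For $\beta\ge1$,*
$$n^{-\beta/(2\beta+d-2)}\lesssim\mathcal R^\gamma_{n,2}\lesssim(\log n)^{\beta/2}\,n^{-\beta/(2\beta+d-2)}.$$

(Proof in Appendix A.5.)

## 6 Discussion and Conclusion

Smooth generative models are as easy to learn in $W_2$ as in $W_1$, with no invertibility or density assumption. The reason is that the sampling error can be transported in latent space, where the distribution is regular even when its image is not.

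We have not determined the Hölder exponent for $\beta>1$ and $p_*<p<\infty$, where the two exponents in Theorem 5(i) differ by $O(1/\beta)$. Our lower bounds also require $D\ge d$. Lastly, the estimator searches an exponentially large net, and we do not know whether a polynomial-time method attains the same rate.

## A Appendix

### A.1 Proof of Theorem 2

We begin with two deterministic lemmas. The first is a standard transport inequality and handles fine scales. All cubes are axis-parallel.

**Lemma 7.** *Let $\lambda\in\{U,\gamma\}$, let $Q$ be a cube of side $s$ in its support, and let $p\ge2$. Every probability measure $R$ on $Q$ satisfies $W_p^p(R,\lambda_Q)\le Cs^p\,\mathrm{KL}(R\|\lambda_Q)$.*

**Proof.** The law $\lambda_Q$ is a product of log-concave laws on intervals of length $s$. Take one factor, with distribution function $F$, and let $h=F'\circ F^{-1}$. Since $h'=(\log F')'\circ F^{-1}$ is nonincreasing, $h$ is concave. Thus $h(v)\le h(u)v/u$ for $v\ge u$, and
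$$s\ge\int_u^1\frac{dv}{h(v)}\ge\frac{u\log(1/u)}{h(u)}.$$
The Gaussian distribution function $\Phi$ satisfies $\Phi'(\Phi^{-1}(u))\le Cu\log(1/u)$ for $u\le1/2$. Together with the reflected bounds for $u\ge1/2$, this shows that $F^{-1}\circ\Phi$ is $Cs$-Lipschitz.

Consequently $\lambda_Q=\Psi\#\gamma$ for a $Cs$-Lipschitz map $\Psi$. We may assume $R\ll\lambda_Q$. Apply Fact 2 to the law with $\gamma$-density $(dR/d\lambda_Q)\circ\Psi$ and push forward by $\Psi$. This proves the case $p=2$. The general case follows from $W_p^p\le(s\sqrt d)^{p-2}W_2^2$. ∎

Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $N_j=2^{jd}$ equal cubes. For a probability measure $R$, let $R^j=\sum_{Q\in\mathcal D_j}R(Q)U_Q$, and write its density as $1+x_j$. Applying Lemma 7 in each cube and then the chain rule for relative entropy gives
$$W_p^p(R,R^m)\le C2^{-mp}\sum_{Q\in\mathcal D_m}R(Q)\,\mathrm{KL}(R_Q\|U_Q)\le C2^{-mp}\,\mathrm{KL}(R\|U).\tag{5}$$

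**Lemma 8.** *For $p\ge2$, we have $W_p(R^m,U)\le C\sum_{j=1}^m2^{-j}\|x_j\|_{L^p(U)}$.*

**Proof.** Let $g$ have mean zero on a cube $Q$ of side $s$. Let $A_i$ average over the first $i$ coordinates in $Q$, with $A_0$ the identity, and set $g_i=A_{i-1}g-A_ig$. Then $g=\sum_ig_i$, and $g_i$ integrates to zero along each line in direction $i$.

Let $v_i$ be minus the primitive of $g_i$ in that direction, starting from a face of $Q$. It vanishes on both faces normal to that direction. The field $v=(v_1,\dots,v_d)$ therefore satisfies
$$\int_Q\nabla\varphi\cdot v=\int_Q\varphi g\quad\text{for all smooth }\varphi,\qquad\|v\|_{L^p(Q)}\le2ds\,\|g\|_{L^p(Q)}.$$

Apply this to $g=x_j-x_{j-1}$ on each cube of $\mathcal D_{j-1}$, and sum over cubes and over $1\le j\le m$. Since $x_0=0$ and $\|x_{j-1}\|_{L^p}\le\|x_j\|_{L^p}$, we obtain a field $v$ with
$$\int\nabla\varphi\cdot v=\int\varphi\,x_m,\qquad\|v\|_{L^p}\le8d\sum_{j=1}^m2^{-j}\|x_j\|_{L^p}.$$
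The laws $\mu_t$ with densities $1+tx_m\ge1-t$ solve the continuity equation with velocity $v/(1+tx_m)$. Its $L^p(\mu_t)$ norm is at most $(1-t)^{1/p-1}\|v\|_{L^p}$. Fact 3 gives $W_p(R^m,U)\le p\|v\|_{L^p}$. ∎

We now prove the theorem. Since $2<p_*$, the case $p<2$ follows from the case $p=2$, so assume $p\ge2$. Write $R=R_J$ and $\kappa=H/n$.

**Step 1: entropy.** The measure $R$ is the average of the conditional laws of the $Z_k$ given $J$. By convexity of relative entropy and independence of the $Z_k$,
$$\mathbb E\,\mathrm{KL}(R\|U)\le\frac1n\sum_{k=1}^nI(Z_k;J)\le\frac1nI(Z_1,\dots,Z_n;J)\le\kappa.\tag{6}$$
Let $m\ge0$ be the largest integer with $N_m\le n/(8\ell)$, or $m=0$ if there is none. In either case $2^{-m}\lesssim(\ell/n)^{1/d}$, so (5) and (6) give
$$\|W_p(R,R^m)\|_p\lesssim(\ell/n)^{1/d}\kappa^{1/p}.\tag{7}$$

**Step 2: one scale.** Fix $1\le j\le m$ and put $\sigma^2=N_j/n\le1$. Let $Y_j=x_j(Z)$, where $Z\sim U$ is independent of everything else.

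The function $\phi(x)=(1+x)\log(1+x)-x$ is nonnegative, and is at least $x^2/3$ on $[-1,1]$. By data processing, $\mathbb E\,\phi(Y_j)=\mathbb E\,\mathrm{KL}(R^j\|U)\le\kappa$. Hence
$$\mathbb E\big[Y_j^2\,\mathbf 1\{|Y_j|\le1\}\big]\le3\kappa.\tag{8}$$

On a cube $Q\in\mathcal D_j$ we have $x_j=\mathbb E[N_jU_n(Q)-1\mid J]$, and $nU_n(Q)$ is binomial with mean $\sigma^{-2}$. For $|\theta|\le\sigma^{-2}$, Jensen's inequality gives
$$\mathbb E\,e^{\theta Y_j}\le\exp\big(\sigma^{-2}(e^{\theta\sigma^2}-1-\theta\sigma^2)\big)\le e^{\theta^2\sigma^2}.$$
Taking $\theta=\pm\min\{t,1\}/(2\sigma^2)$, and then integrating the tail, yields
$$\Pr(|Y_j|>t)\le2\exp\Big(-\frac{\min\{t^2,t\}}{4\sigma^2}\Big),\qquad\|Y_j\|_{2p}\lesssim\sigma.\tag{9}$$

When $N_j>H$, we combine these estimates. Put $\ell_j=\log(eN_j/H)\le\ell$ and $t^2=8\sigma^2\ell_j$. The choice of $m$ ensures $t\le1$. By (8), (9) and Cauchy–Schwarz,
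$$\begin{aligned}\mathbb E|Y_j|^p&\le3t^{p-2}\kappa+\|Y_j\|_{2p}^p\Pr(|Y_j|>t)^{1/2}\\&\lesssim t^{p-2}\kappa+\sigma^pH/N_j\lesssim\kappa\,(\sigma^2\ell_j)^{p/2-1}.\end{aligned}\tag{10}$$

**Step 3: summing the scales.** Lemma 8 and Minkowski's inequality give
$$\|W_p(R^m,U)\|_p\lesssim\sum_{j=1}^mN_j^{-1/d}\|Y_j\|_p.$$
Use (9) for the terms with $N_j\le H$. As $d\ge3$, their sum is at most a constant times $H^{1/2-1/d}n^{-1/2}=n^{-1/d}\kappa^{1/p_*}$. Use (10) for the other terms, and add (7). With $\eta=1/p_*-1/p=1/2-1/d-1/p$, the result is
$$\|W_p(R,U)\|_p\lesssim n^{-1/d}\Big[\kappa^{1/p_*}+\kappa^{1/p}\ell^{1/d}+\kappa^{1/p}\sum_{j:\,H<N_j\le N_m}(N_j/n)^\eta\,\ell_j^{1/2-1/p}\Big].$$

- If $p<p_*$, then $\eta<0$ and the sum is $O(\kappa^\eta)$. Also $\ell^{1/d}\lesssim\kappa^\eta$, since $\ell=\log(e/\kappa)$. The bracket is $O(\kappa^{1/p_*})$.
- If $p>p_*$, then $\eta>0$ and the sum is $O(\ell^{-\eta}\ell^{1/2-1/p})=O(\ell^{1/d})$. The bracket is $O(\kappa^{1/p}\ell^{1/d})$.
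- If $p=p_*$, the sum has $O(\ell)$ terms, each at most $\ell^{1/d}$. The bracket is $O(\kappa^{1/p}\ell^{1+1/d})$.

Each case gives $C\varepsilon_p(H,n)$. ∎

### A.2 Proof of Theorem 3

We use a sparse form of the usual bump construction. Given integers $K\ge1$ and $B\ge256$, let $M$ be the smallest $d$-th power of an integer with $M\geq KB$. Then $M\asymp KB$. Set
$$s=M^{-1/d},\qquad a=\min\Big\{\frac12,\sqrt{\frac{M\log B}{32n}}\Big\}.$$
Divide $[0,1]^d$ into $M$ cubes $Q=z_Q+[0,s]^d$, and form $K$ disjoint groups of $B$ cubes each.

Fix a smooth nonzero function $b\ge0$ with $|\nabla b|\le1$, supported in $A=[\frac18,\frac14]\times[\frac14,\frac34]^{d-1}$. For each choice $\omega$ of one cube from every group, define
$$G_\omega(z)=z+as\sum_{Q\in\omega}b\Big(\frac{z-z_Q}s\Big)e_1,\qquad P_\omega=G_\omega\#U.$$
There are $B^K$ such maps, all $2$-Lipschitz.

**Lemma 9.** *This class has minimax risk at least $c\,as\,B^{-1/p}$.*

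**Proof.** The map $G_\omega$ is increasing along lines parallel to $e_1$ and is the identity outside the boxes $z_Q+sA$, $Q\in\omega$. It therefore maps each of these boxes onto itself. The density of $P_\omega$ is within $2a$ of $1$ on these boxes and equals $1$ elsewhere. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(P_\omega\|U)\le4a^2K/M$.

Suppose $\omega$ and $\omega'$ differ in $k\geq1$ groups, and let
$$f(x)=\sum_{Q\in\omega\setminus\omega'}\operatorname{dist}(x,\mathbb R^d\setminus Q).$$
This function is $1$-Lipschitz, and equals $(x-z_Q)_1$ on $z_Q+sA$ for each $Q$ in the sum. Hence $P_\omega f-P_{\omega'}f=as(k/M)\int b$. It vanishes outside a set of mass $k/M$ under both laws. Hölder's inequality under an optimal coupling gives
$$P_\omega f-P_{\omega'}f\le W_p(P_\omega,P_{\omega'})\,(2k/M)^{1-1/p},$$
and so
$$W_p(P_\omega,P_{\omega'})\ge c\,as\,(k/M)^{1/p}.\tag{11}$$

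Draw $\omega$ uniformly. Its mutual information with the sample is at most $4na^2K/M\le\frac18K\log B$. Given any estimator $\hat P$, let $P_{\hat\omega}$ be a nearest member of the family, so that $W_p(P_{\hat\omega},P_\omega)\le2W_p(\hat P,P_\omega)$.

A guess independent of $\omega$ agrees with it in at least $K/2$ groups with probability at most $2^KB^{-K/2}\le B^{-3K/8}$. By Fano's inequality, $\hat\omega$ does so with probability at most
$$\frac{\frac18K\log B+\log2}{\frac38K\log B}\le\frac23.$$
Thus (11) applies to $\omega$ and $\hat\omega$ with $k\ge K/2$, with probability at least $1/3$. ∎

For $p<p_*$, take $B=256$ and $K=\lfloor H/\log B\rfloor$. Then $a\asymp\sqrt{H/n}$ and $s\asymp H^{-1/d}$.

For $p\ge p_*$, take $B=\lfloor n/H\rfloor$ and $K=\lfloor H/\log B\rfloor$. Then $\log B\asymp\ell$, $M\asymp n/\ell$ and $a\asymp1$.

In both cases the assumptions on $H$ ensure $B\ge256$, $K\ge1$ and $B^K\le e^H$. Lemma 9 gives the theorem. ∎

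### A.3 Proof of Theorem 4

Members of $\mathcal G_\beta$ are uniformly Lipschitz and take values in $[-1,1]^D$. Also $W_p(G\#U,G'\#U)\le\sup_z|G(z)-G'(z)|$. Theorem 1, applied to the net from Section 2.3, therefore gives
$$\mathcal R_{n,p}(\mathcal G_\beta)\lesssim H^{-\beta/d}+\varepsilon_p(H,n)\qquad\text{for all }1\le H\le n.\tag{12}$$
Choosing $H=n^{d/(2\beta+d-2)}$, which is at most $n$, proves both upper bounds.

For the lower bound, use Lemma 9 with $B=256$ and $K=\lceil n^{d/(2\beta+d-2)}\rceil$. Then $a\asymp\sqrt{K/n}\asymp s^{\beta-1}$. The bumps have height of order $s^\beta$, width of order $s$ and disjoint supports, so the Hölder norms of the $G_\omega$ are uniformly bounded.

After multiplication by a constant and padding with zero coordinates, these maps belong to $\mathcal G_\beta$. For every finite $p$, the risk is therefore at least $c\,s^\beta\asymp n^{-\beta/(2\beta+d-2)}$. ∎

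### A.4 Proof of Theorem 5

We construct two generators that fold the cube so that their differences cancel everywhere except near one edge.

Let $\Delta=(4n)^{-1/d}$. For $2\le j\le d$, put $u_j=(2+\Delta)z_j-1$, which is uniform on $[-1,1+\Delta]$ when $z\sim U$. Define
$$G_\pm(z)=\big(z_1\pm\Delta\,u_2u_3\cdots u_d,\ u_2^2,\ \dots,\ u_d^2\big),\qquad P_\pm=G_\pm\#U.$$
These are polynomial maps of degree $d-1$, with coefficients bounded independently of $n$.

**The two laws are hard to distinguish.** Let $E=\{u_j>1\text{ for all }j\geq 2\}$, so that $U(E)\le(\Delta/2)^{d-1}$. Outside $E$, reverse the sign of the first $u_j$ lying in $[-1,1]$. This is a measure-preserving involution of $E^c$ that exchanges $G_+$ and $G_-$. The contributions of $E^c$ to $P_+$ and $P_-$ are therefore equal.

On $E$, condition on $u$. The first coordinates of $G_+$ and $G_-$ are then uniform on two unit intervals offset by at most $2^d\Delta$, and the other coordinates agree. Consequently
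$$\mathrm{TV}(P_+,P_-)\le2^d\Delta\,(\Delta/2)^{d-1}=\frac1{2n},\qquad\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le\frac12.$$

**The two laws are far apart.** The set
$$F=\{z_1\le\Delta,\ u_j\ge1+\Delta/2\text{ for all }j\geq 2\}$$
has $U(F)\ge6^{1-d}\Delta^d$. If $z\in F$, then $x=G_-(z)$ satisfies $x_1\le0$ and $x_j\ge1+\Delta$ for every $j\ge2$.

Consider any point $y=G_+(z')$. If $z'\in E$, then $y_1\ge\Delta$. Otherwise $y_j\le1$ for some $j\ge2$. In both cases $|x-y|\ge\Delta$. For all $1\le p\le\infty$, it follows that
$$W_p(P_+,P_-)\ge\Delta\,U(F)^{1/p}\gtrsim n^{-1/d-1/p}.$$

By the triangle inequality, the risks of any estimator at $P_+$ and $P_-$ sum to at least $W_p(P_+,P_-)\big(1-\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\big)$. After scaling by a constant and padding with zeros, $G_\pm$ belong to both $\mathcal G_\beta$ and the polynomial class. Both classes thus have minimax risk at least $c\,n^{-1/d-1/p}$.

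**Part (i).** The other lower bound was proved in Appendix A.3. For the upper bound, take $H=n^{(p+d)/(\beta p+d)}$ in (12).

**Part (ii).** The lower bound is the case $p=\infty$ above. For an $L$-Lipschitz generator, $W_\infty(P_n,P)\le LW_\infty(U_n,U)$, so Fact 4 gives the upper bound.

**Part (iii).** The class is uniformly bounded and uniformly Lipschitz. Discretizing the coefficients gives a $1/n$-net with $H=O(\log n)$. Theorem 1 gives the upper bound for finite $p$, and Fact 4 gives it for $p=\infty$.

It remains to prove a lower bound of order $n^{-1/2}$. Compare the generators $z/2$ and $(z+tz_1(1-z_1)e_1)/2$ for $0<t\le1/2$. Their laws have the same support and density ratio $1+O(t)$, so their relative entropy is $O(t^2)$. Their means differ by $t/12$, which is a lower bound on $W_p$. Take $t=c/\sqrt n$, apply Pinsker's inequality and repeat the two-point argument. ∎

### A.5 Proof of Theorem 6

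For the lower bound, compose the generators of Appendix A.3 with $z\mapsto(\Phi(z_1),\dots,\Phi(z_d))$. This map sends $\gamma$ to $U$ and has bounded derivatives of every order, so the Hölder norms remain bounded.

For the upper bound, note that (4) and (6) hold with $\gamma$ in place of $U$. We claim that, for $1\le H\le n$,
$$\|W_2(R_J,\gamma)\|_2\lesssim\sqrt{\log n}\;H^{1/2-1/d}n^{-1/2}.\tag{13}$$

Let $T=2\sqrt{\log n}$ and $\Omega=[-T,T]^d$. Then $\gamma(\Omega^c)\lesssim n^{-2}$, and Cauchy–Schwarz gives $\int_{\Omega^c}|z|^2d\gamma\lesssim1/n$. At level $j$, partition $\mathbb R^d$ into $\Omega^c$ and $N_j$ equal subcubes of $\Omega$. With $R=R_J$, set $R^j=\sum_QR(Q)\gamma_Q$, where the sum runs over these cells.

The empirical frequencies of $N_j+1$ cells have expected $\chi^2$ divergence $N_j/n$ from the true ones. Jensen's inequality therefore gives $\mathbb E\,\mathrm{KL}(R^j\|\gamma)\le N_j/n$. In particular, $\mathbb E\,W_2^2(R^0,\gamma)\le2/n$ by Fact 2.

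The measures $R^{j+1}$ and $R^j$ agree outside $\Omega$ and give the same mass to each cube of level $j$. Applying Lemma 7 cube by cube, as in (5), gives
$$\mathbb E\,W_2^2(R^{j+1},R^j)\lesssim T^24^{-j}N_{j+1}/n.$$

To compare $R$ with $R^m$, do the same inside $\Omega$ and couple the remaining mass arbitrarily. The latter costs at most $2\int_{\Omega^c}|z|^2\,d(R+R^m)$. Since $\mathbb ER=\mathbb ER^m=\gamma$, inequality (6) gives
$$\mathbb E\,W_2^2(R,R^m)\lesssim T^24^{-m}H/n+1/n.$$
Choose $m$ with $N_m\le H<N_{m+1}$. Summing the square roots of these bounds proves (13).

Finally, restrict the Hölder class to $\Omega$ and rescale to the unit cube. The Hölder norms become $O(T^\beta)$, so at most $e^H$ members of the class approximate every member within $CT^\beta H^{-\beta/d}$ on $\Omega$. As the generators are bounded, $\Omega^c$ adds $O(1/n)$ to the $W_2$ approximation error. Substituting into (4) and (13), with $H=n^{d/(2\beta+d-2)}$, completes the proof. ∎
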